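# On the Proof of the Incremental Quadratic Constraint Certificate for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Hashemi, Ruths and Fazlyab combines incremental quadratic constraints for the layers of a neural network into a Linear Matrix Inequality (LMI) that certifies such a constraint for the whole network. We ask how far its proof can be simplified. For the theorem itself, we fall short of a simpler argument. We prove it at full strength in one displayed line, but that line is the known S-procedure argument in lighter notation. We do simplify the work needed to apply the theorem: one scalar identity replaces the three multiplier computations, and interval arithmetic replaces the affine envelopes used to bound pre-activations. We prove that the resulting test certifies everything the original procedure certifies, with an LMI that is no larger, and that it stays feasible when the input box shrinks.

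## 1. Introduction

Lipschitz bounds, contraction, and the decrease of a quadratic Lyapunov function are all quadratic inequalities between a change of input and the resulting change of output. Hashemi et al. (2021) certify such inequalities for a neural network on a prescribed region. Their method has three parts:

- an algorithm that bounds the pre-activations using affine envelopes of the activation functions;
- three lemmas that turn these bounds into constraints on the layers;
- a main theorem that combines the layer constraints into one LMI.

In this paper, we revisit each part. The published proof of the main theorem already consists of evaluating one quadratic form at one vector. We found no step to remove, and **we do not claim that our proof of it (Theorem 3) is new or mathematically simpler than the known one.** The savings are in the other two parts. We give a shorter route from the weights of the network to a certificate, and we prove that no certificate is lost (Theorem 4 and Corollary 5). Our proofs use no result of Hashemi et al. (2021), and their only outside tool is elementary calculus.

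### 1.1 Related Work

Adding valid quadratic inequalities to deduce another is the elementary direction of the S-procedure (Boyd et al., 1994, §2.6.3). Incremental quadratic constraints are studied by Açıkmeşe and Corless (2011). Fazlyab et al. (2019) combine the two to bound global Lipschitz constants of neural networks. The same argument appears in Hashemi et al. (2021) and Araujo et al. (2023), and it is the one we use.

**Local descriptions of activation functions.** The work closest to our shorter route is Yin et al. (2020), who already combine factored sector inequalities with interval bound propagation (Gowal et al., 2018) to analyze closed-loop stability. Removing neurons that act affinely on the region is also known. See the reduced models of Ebihara et al. (2023), the pruning of Khalife et al. (2026), and the merging of affine layers by Xu and Sivaranjani (2026). None of these ideas is ours. What we add is the comparison with the procedure of Hashemi et al. (2021), including non-strict LMIs and slope intervals that collapse to a point. It rests on Lemma 2(b), an explicit instance of the classical S-lemma.

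**Notation.** We write $\mathbb S^m$ for the real symmetric matrices of order $m$. For $Q\in\mathbb S^m$, we put $Q[z]=z^\top Qz$, and we write $Q[v,w]$ when $z$ is $v$ stacked on $w$. Vector inequalities are coordinatewise, and a box is a set $[l,u]=\{z\mid l\le z\le u\}$ with $l\le u$. The smallest box containing a nonempty bounded set $S$ is $\operatorname{box}(S)$. Intervals are nonempty and compact, and $|J|$ is the length of $J$. The matrices $W^+=\max(W,0)$ and $W^-=\min(W,0)$ are formed entrywise.

## 2. Problem Statement

Let $f\colon\mathbb R^{n_0}\to\mathbb R^{n_{\ell+1}}$ be the network

$$
x_0=x,\qquad x_{k+1}=\phi_k(W_kx_k+b_k)\quad(0\le k<\ell),\qquad f(x)=W_\ell x_\ell+b_\ell, \tag{1}
$$

where $x_k\in\mathbb R^{n_k}$. It has $n=n_1+\dots+n_\ell$ neurons, and its pre-activations are $z_k(x)=W_kx_k+b_k$.

**Definition 1.** A symmetric matrix $Q$ is *valid* for a map $g$ on $\mathcal X\times\mathcal Y$ if

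$$
Q[x-y,\;g(x)-g(y)]\ge0\qquad\text{for all }(x,y)\in\mathcal X\times\mathcal Y.
$$

The problem is to certify that a given $Q_f\in\mathbb S^{n_0+n_{\ell+1}}$ is valid for $f$ on given input sets.

For example, $Q_f[v,w]=\rho\|v\|_2^2-\|w\|_2^2$ expresses the Lipschitz bound $\sqrt\rho$. For a system $x_+=Ax+Bf(x)$ with equilibrium $x_\star$, the choice $Q_f[v,w]=\rho P[v]-P[Av+Bw]$ with $\mathcal Y=\{x_\star\}$ expresses the Lyapunov condition $P[x_+-x_\star]\le\rho P[x-x_\star]$.

## 3. Scalar Representation of Nonlinearities

Let $I$ and $J=[\alpha,\beta]$ be intervals. We say that $\varphi\colon\mathbb R\to\mathbb R$ *has slopes in $J$ on $I$* if, for all $t,t'\in I$, there is $\sigma\in J$ with $\varphi(t)-\varphi(t')=\sigma(t-t')$. The associated sector form is

$$
s_J(v,w)=(w-\alpha v)(\beta v-w).
$$

**Lemma 2.** *Let $J=[\alpha,\beta]$ and $v,w\in\mathbb R$.*

*(a) If $\sigma\in J$, then $s_J(v,\sigma v)=(\sigma-\alpha)(\beta-\sigma)v^2\ge0$.*

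*(b) If $J'\subseteq J$ is an interval with $|J'|>0$, then $s_J(v,w)\ge\dfrac{|J|}{|J'|}\,s_{J'}(v,w)$.*

Part (a) is all that the correctness of the certificate requires. Part (b) is used only to compare certificates. Proofs are collected in Appendix A.

### 3.1 Slope Intervals of Activation Functions

We use the same slope intervals as Hashemi et al. (2021). If $\varphi$ is differentiable and $\varphi'$ is bounded on $I$, put

$$
J(\varphi,I)=\Big[\inf_I\varphi',\ \sup_I\varphi'\Big]. \tag{2}
$$

If $\varphi(t)=\max(\gamma_-t,\gamma_+t)$ with $0\le\gamma_-\le\gamma_+$, put

$$
J(\varphi,I)=\begin{cases}\{\gamma_+\}&\text{if }\min I\ge0,\\ \{\gamma_-\}&\text{if }\max I<0,\\ [\gamma_-,\gamma_+]&\text{otherwise.}\end{cases} \tag{3}
$$

In both cases $\varphi$ has slopes in $J(\varphi,I)$ on $I$. For (2), this is the mean value theorem. For (3), $\varphi$ is linear on each half-line, and both $\varphi(t)-\gamma_-t$ and $\gamma_+t-\varphi(t)$ are nondecreasing. Directly from the definitions, both rules preserve inclusion:

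$$
I\subseteq\hat I\quad\Longrightarrow\quad J(\varphi,I)\subseteq J(\varphi,\hat I). \tag{4}
$$

It matters that $I$ is an interval. On the set $\{-1,1\}$, the derivative of $\tanh$ takes only the value $\operatorname{sech}^2(1)\approx0.42$, while the chord has slope $\tanh(1)\approx0.76$. The multivariable smooth lemma of Hashemi et al. (2021) is stated for arbitrary sets, so it needs a restriction of this kind. Their main theorem and their use of the lemma on boxes are unaffected.

### 3.2 Relation to Multiplier Matrices

The three lemmas of Hashemi et al. (2021, §3) all produce matrices with quadratic form

$$
Q[v,w]=\sum_i\lambda_i\big(-2\alpha_i\beta_iv_i^2+2(\alpha_i+\beta_i)v_iw_i-2w_i^2\big)
=2\sum_i\lambda_i\,s_{[\alpha_i,\beta_i]}(v_i,w_i), \tag{5}
$$

where $\lambda_i\ge0$ whenever $\alpha_i<\beta_i$. Lemma 2(a) proves their validity at once. On actual increments, the $i$-th sector form is nonnegative, and it vanishes when $\alpha_i=\beta_i$.

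## 4. Certifying Incremental Quadratic Constraints

For $d=(d_0,\dots,d_\ell)\in\mathbb R^{n_0+n}$, let $E_kd=d_k$. Given $Q_k\in\mathbb S^{2n_{k+1}}$, set

$$
M=\sum_{k=0}^{\ell-1}\begin{bmatrix}W_kE_k\\E_{k+1}\end{bmatrix}^{\!\top}Q_k\begin{bmatrix}W_kE_k\\E_{k+1}\end{bmatrix}
-\begin{bmatrix}E_0\\W_\ell E_\ell\end{bmatrix}^{\!\top}Q_f\begin{bmatrix}E_0\\W_\ell E_\ell\end{bmatrix}.
$$

By definition, $M\preceq0$ means

$$
Q_f[d_0,W_\ell d_\ell]\ \ge\ \sum_{k=0}^{\ell-1}Q_k[W_kd_k,d_{k+1}]\qquad\text{for all }d\in\mathbb R^{n_0+n}. \tag{6}
$$

**Theorem 3** (Hashemi et al., 2021). *Let the maps $\phi_k$ in (1) and the sets $\mathcal X_0,\mathcal Y_0\subseteq\mathbb R^{n_0}$ be arbitrary. Suppose that $Q_k$ is valid for $\phi_k$ on $z_k(\mathcal X_0)\times z_k(\mathcal Y_0)$ for $0\le k<\ell$. If $M\preceq0$, then $Q_f$ is valid for $f$ on $\mathcal X_0\times\mathcal Y_0$.*

The published statement is the case $\mathcal X_0=\mathcal Y_0=\mathcal C_0$, with each $Q_k$ selected from a family of valid matrices.

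We next give a test that works directly with neurons. From now on, the activations act coordinatewise. If neuron $i$ is coordinate $j$ of $\phi_k$, we call its activation $\varphi_i$ and put

$$
v_i(d)=(W_kd_k)_j,\qquad w_i(d)=(d_{k+1})_j.
$$

For a family $\mathbf J$ of intervals $J_i=[\alpha_i,\beta_i]$, define

$$
U(\mathbf J)=\{i\mid\alpha_i<\beta_i\},\qquad
V(\mathbf J)=\{d\mid w_i(d)=\alpha_iv_i(d)\text{ for all }i\notin U(\mathbf J)\}.
$$

We say that $\mathbf J$ *certifies* $Q_f$ if there are $\mu_i\ge0$ such that

$$
Q_f[d_0,W_\ell d_\ell]\ \ge\sum_{i\in U(\mathbf J)}\mu_i\,s_{J_i}\big(v_i(d),w_i(d)\big)\qquad\text{for all }d\in V(\mathbf J). \tag{7}
$$

On $V(\mathbf J)$, the vector $d_0$ and the coordinates $w_i$ with $i\in U(\mathbf J)$ are free, and forward substitution determines the rest. Thus (7) is an LMI in $(Q_f,\mu)$ whose order is $n_0$ plus the number of neurons in $U(\mathbf J)$. This is at most $n_0+n$, the order of $M$.

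**Theorem 4.** *Consider the network (1) with coordinatewise activations.*

*(a) Suppose that, for each $i$, the pre-activation of neuron $i$ lies in an interval $I_i$ for all inputs in $\mathcal C_0$, and $\varphi_i$ has slopes in $J_i$ on $I_i$. If $\mathbf J$ certifies $Q_f$, then $Q_f$ is valid for $f$ on $\mathcal C_0\times\mathcal C_0$.*

*(b) If $M\preceq0$ for matrices $Q_k$ of the form (5) with slope intervals $\mathbf J$, then $\mathbf J$ certifies $Q_f$.*

*(c) If $\hat{\mathbf J}$ certifies $Q_f$ and $J_i\subseteq\hat J_i$ for all $i$, then $\mathbf J$ certifies $Q_f$.*

### 4.1 Pre-activation Bounds without Envelopes

Let $\mathcal C_0$ be a box, and let each activation be of a type treated in Section 3.1. In the differentiable case, we assume that the derivative is bounded on bounded sets. Interval bound propagation computes

$$
\mathcal B_0=\operatorname{box}(W_0\mathcal C_0+b_0),\qquad
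\mathcal B_k=\operatorname{box}\big(W_k\phi_{k-1}(\mathcal B_{k-1})+b_k\big)\quad(1\le k<\ell). \tag{8}
$$

By induction, $z_k(\mathcal C_0)\subseteq\mathcal B_k$.

Each step is explicit. The set $\phi_{k-1}([l,u])$ is a box, equal to $[\phi_{k-1}(l),\phi_{k-1}(u)]$ for nondecreasing activations, and

$$
\operatorname{box}(W[l,u]+b)=[\,W^+l+W^-u+b,\ \ W^+u+W^-l+b\,].
$$

The *interval test* takes the coordinate intervals $I_i$ of the boxes (8), sets $J_i=J(\varphi_i,I_i)$, and checks (7). It is correct by Theorem 4(a).

By the *original procedure* we mean the following: compute boxes by Algorithm 1 of Hashemi et al. (2021), recalled in Appendix B; form the matrices (5) using (2) and (3); and check $M\preceq0$.

**Corollary 5.** *Every $Q_f$ accepted by the original procedure on $\mathcal C_0$, with any choice of valid affine envelopes, is accepted by the interval test on $\mathcal C_0$. Moreover, every $Q_f$ accepted by the interval test on $\mathcal C_0$ is accepted by it on every box contained in $\mathcal C_0$.*

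The second statement justifies using bisection on the radius of the input box.

## 5. Examples

### 5.1 Intervals vs. Affine Envelopes

Let $f(x)=\operatorname{ReLU}(-\operatorname{ReLU}(x)-\tfrac12)$, $\mathcal C_0=[-1,2]$, and $Q_f[v,w]=\rho v^2-w^2$. Recursion (8) gives $\mathcal B_1=[-\tfrac52,-\tfrac12]$. The second neuron therefore has slope interval $\{0\}$, so $d_2=0$ on $V(\mathbf J)$. The interval test accepts the exact value $\rho=0$, with $\mu=0$.

On $[-1,2]$, the adaptive rule of Zhang et al. (2018) uses the envelopes $t\le\operatorname{ReLU}(t)\le\tfrac23(t+1)$. With these, the original procedure obtains the box $[-\tfrac52,\tfrac12]$, and both slope intervals are $[0,1]$. Both sector forms vanish at $d=(1,1,-1)$, so (6) forces $\rho\ge1$.

The comparison in Corollary 5 can therefore be strict. The gap here depends on the envelope, and it disappears if the lower envelope is $0$.

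### 5.2 The Role of the Subspace

Theorem 4(c) is false for the unreduced LMI. Take $f=\operatorname{ReLU}$ and $Q_f[v,w]=w(v-w)$. With slope interval $[0,1]$ and $\lambda=\tfrac12$, we have $M=0$.

On $\mathcal C_0=[1,2]$, the slope interval shrinks to $\{1\}$, and (6) becomes

$$
w(v-w)+2\lambda(w-v)^2\ge0\qquad\text{for all }v,w.
$$

At $(v,w)=(1,1+t)$, the left side is $-t+(2\lambda-1)t^2$. For every real $\lambda$, this is negative when $t>0$ is small. In contrast, (7) only involves the line $w=v$, where it reads $0\ge0$.

## 6. Conclusion

The main theorem of Hashemi et al. (2021) follows from two inequalities, one for each hypothesis, and we did not find an argument simpler than this known one. Its application can be simplified. Interval arithmetic and one scalar identity give a test that is at least as strong as the original procedure, needs no affine envelopes, and is monotone in the input box. The comparison concerns their layer-by-layer algorithm. It does not cover methods that substitute affine bounds back through several layers, which can give smaller boxes than (8).

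## Appendix A. Proofs

### A.1 Proof of Lemma 2

Part (a) follows by substituting $w=\sigma v$.

For (b), write $J'=[\alpha',\beta']$ and put

$$
p=\alpha'-\alpha\ge0,\qquad q=\beta-\beta'\ge0,\qquad \xi=w-\alpha'v,\qquad \eta=\beta'v-w.
$$

Then $s_{J'}(v,w)=\xi\eta$, $v=(\xi+\eta)/|J'|$, and $|J|=|J'|+p+q$. Hence

$$
\begin{aligned}
s_J(v,w)&=(\xi+pv)(\eta+qv)
=\xi\eta+\frac{(q\xi+p\eta)(\xi+\eta)}{|J'|}+pqv^2\\
&=\frac{|J|}{|J'|}\,\xi\eta+\frac{q\xi^2+p\eta^2}{|J'|}+pqv^2.
\end{aligned}
$$

The last two terms are nonnegative. ∎

### A.2 Proof of Theorem 3

Run (1) on $x\in\mathcal X_0$ and $y\in\mathcal Y_0$, and put $d_k=x_k-y_k$. The biases cancel, so $W_kd_k=z_k(x)-z_k(y)$, and $d_{k+1}$ is the corresponding increment of $\phi_k$. By (6), and then by the validity of each $Q_k$,

$$
Q_f[x-y,\,f(x)-f(y)]=Q_f[d_0,W_\ell d_\ell]\ \ge\ \sum_{k=0}^{\ell-1}Q_k[W_kd_k,d_{k+1}]\ \ge\ 0.\qquad∎
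$$

### A.3 Proof of Theorem 4

(a) For $x,y\in\mathcal C_0$, put $d_k=x_k-y_k$. By hypothesis, $w_i(d)=\sigma_iv_i(d)$ for some $\sigma_i\in J_i$. If $i\notin U(\mathbf J)$, then $\sigma_i=\alpha_i$, so $d\in V(\mathbf J)$. At this $d$, the right side of (7) is nonnegative by Lemma 2(a), and the left side is $Q_f[x-y,f(x)-f(y)]$.

(b) Insert (5) into (6) and restrict to $d\in V(\mathbf J)$. The terms with $i\notin U(\mathbf J)$ vanish there, whatever the sign of $\lambda_i$. What remains is (7) with $\mu_i=2\lambda_i\ge0$.

(c) Let $\hat\mu_i\ge0$ be multipliers for $\hat{\mathbf J}$. If $\hat J_i$ is a point, then $J_i$ is the same point. Hence $U(\mathbf J)\subseteq U(\hat{\mathbf J})$ and $V(\mathbf J)\subseteq V(\hat{\mathbf J})$.

Fix $d\in V(\mathbf J)$, and abbreviate $v_i(d),w_i(d)$ to $v_i,w_i$. For $i\in U(\hat{\mathbf J})\setminus U(\mathbf J)$, we have $w_i=\alpha_iv_i$ with $\alpha_i\in\hat J_i$, so $s_{\hat J_i}(v_i,w_i)\ge0$ by Lemma 2(a). Dropping these terms and applying Lemma 2(b) to the others gives

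$$
Q_f[d_0,W_\ell d_\ell]\ \ge\sum_{i\in U(\hat{\mathbf J})}\hat\mu_i\,s_{\hat J_i}(v_i,w_i)\ \ge\sum_{i\in U(\mathbf J)}\hat\mu_i\frac{|\hat J_i|}{|J_i|}\,s_{J_i}(v_i,w_i).
$$

This is (7) with $\mu_i=\hat\mu_i|\hat J_i|/|J_i|\ge0$. ∎

### A.4 Proof of Corollary 5

Let $\hat{\mathcal B}_k$ and $\hat{\mathbf J}$ be the boxes and slope intervals of the original procedure. If it accepts $Q_f$, then $\hat{\mathbf J}$ certifies $Q_f$ by Theorem 4(b). Appendix B shows that $\mathcal B_k\subseteq\hat{\mathcal B}_k$, so $J_i\subseteq\hat J_i$ by (4). By Theorem 4(c), $\mathbf J$ certifies $Q_f$.

For the second statement, induction in (8) shows that shrinking $\mathcal C_0$ can only shrink each $\mathcal B_k$. By (4), the same holds for each $J_i$, and Theorem 4(c) applies again. ∎

## Appendix B. Details of the Comparison of Boxes

Algorithm 1 of Hashemi et al. (2021) starts from $\hat{\mathcal B}_0=\mathcal B_0$. At step $k\ge1$, it takes coordinatewise affine maps with $h_L\le\phi_{k-1}\le h_U$ on $\hat{\mathcal B}_{k-1}$ and forms

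$$
g_L=W_k^+h_L+W_k^-h_U+b_k,\qquad g_U=W_k^+h_U+W_k^-h_L+b_k.
$$

Its closed-form updates return $\hat{\mathcal B}_k=[\min g_L,\ \max g_U]$, where the extrema are taken coordinatewise over $\hat{\mathcal B}_{k-1}$.

Suppose inductively that $\mathcal B_{k-1}\subseteq\hat{\mathcal B}_{k-1}$. Since $W_k^+\ge0$ and $W_k^-\le0$ entrywise, every $z\in\mathcal B_{k-1}$ satisfies

$$
g_L(z)\le W_k\phi_{k-1}(z)+b_k\le g_U(z).
$$

Thus $\hat{\mathcal B}_k$ is a box containing $W_k\phi_{k-1}(\mathcal B_{k-1})+b_k$. By (8), $\mathcal B_k$ is the smallest such box, so $\mathcal B_k\subseteq\hat{\mathcal B}_k$. ∎
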